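# Exact Multinomial Stochastic Complexity by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Normalized Maximum Likelihood (NML) code length of a discrete data set contains a normalizing sum over all data sets of the same size. Kontkanen, Buntine, Myllymäki, Rissanen and Tirri showed that for $N$ observations of a $K$-valued variable this sum can be evaluated exactly in $\mathcal O(N^2\log K)$ arithmetic operations, and they reduced the Naive Bayes case to this one. We prove the one-variable result by counting one set of pairs in two ways. The count uses no recursion, generating function or enumeration of trees, and it leads directly to a known formula that takes $\mathcal O(N)$ operations. A standard step then gives their factorization and recursions, and an $\mathcal O(mN^2)$ bound for Naive Bayes with $m\ge1$ attributes and the class column included in the data. As a by-product, we derive Szpankowski's expansion for fixed $K\ge 2$ by real calculus.

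## 1 INTRODUCTION

The *Minimum Description Length (MDL)* principle compares model classes by how well they compress the data. The code length used in the comparison, called the *stochastic complexity*, comes from the *Normalized Maximum Likelihood (NML)* distribution (Shtarkov, 1987; Rissanen, 1996). For discrete data, the normalizing constant of this distribution is a sum of exponentially many terms.

The main result of Kontkanen, Buntine, Myllymäki, Rissanen, and Tirri (2003) is that for multinomial data the constant can still be computed exactly in polynomial time. Their argument has three stages. They group the sequences by frequencies, state a recursion that splits the alphabet in two, and build tables by repeated doubling, at a total cost of $\mathcal O(N^2\log K)$. They also factorize the Naive Bayes constant and announce a recursion for it, which appears in (Kontkanen, Myllymäki, Buntine, Rissanen, & Tirri, 2005).

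Faster methods came later. Kontkanen and Myllymäki (2007) obtained an $\mathcal O(N+K)$ recurrence from the tree function, and Mononen and Myllymäki (2008) worked with a single sum of $N+1$ terms. That sum is a special case of an identity of Hurwitz (see Riordan, 1968; Younsi, 2012). The shortest earlier derivation we know (Prodinger, 2013) takes the series of the tree function as given and changes variables in a Cauchy integral. A self-contained derivation (Guo & Richardson, 2021, extending Agrawal, 2020) introduces auxiliary parameters, shows by induction that the sum does not depend on some of them, derives a recurrence, and solves it by a second induction.

Here we go from the definition to the single sum by one double count. The ingredients are classical. The *tree polynomials* of Knuth and Pittel (1989), which equal the normalizing constant up to a factor $N^N$, count maps of a finite set by their cycles. Reading a permutation of cyclic points as a list is the device in Joyal's (1981) proof of Cayley's formula. Pitman (2001) relates random maps to the identities of Abel and Hurwitz, and Chen, Peng, and Yang (2013) connect the cases $K=2$ and $K=3$ by a bijection on trees. Our contribution is the short route, which we have not seen elsewhere. We leave the cycles carrying one of the $K$ values unrecorded, so that no trees have to be counted.

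Section 2 states and proves the main theorem. Section 3, which that proof does not need, treats the Szpankowski approximations of Kontkanen et al. (2003). Section 4 checks the formulas on small cases, and Section 5 concludes.

## 2 EXACT STOCHASTIC COMPLEXITY FOR MULTINOMIAL DATA

### 2.1 THE NML AND THE MAIN THEOREM

Write $[N]=\{1,\dots,N\}$ and let $0^0=1$. For a model class $\mathcal M$ and a data set $x$ with $N$ rows, the NML probability is

$$P_{NML}(x\mid\mathcal M)=\frac{P(x\mid\hat\theta(x),\mathcal M)}{\sum_y P(y\mid\hat\theta(y),\mathcal M)},\tag{1}$$

where $\hat\theta$ is the maximum likelihood estimator and $y$ ranges over all data sets with $N$ rows. The numerator is read off from frequency counts, so the problem lies in the denominator. Following Kontkanen et al. (2003), we call it the *regret*, and we measure time in arithmetic operations.

For one variable with $K$ values, a data set is a map $x:[N]\to[K]$. If the value $v$ occurs $h_v(x)$ times, its estimated probability is $h_v(x)/N$. The regret is therefore

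$$R_{K,N}=\sum_{x:[N]\to[K]}\ \prod_{v=1}^K\left(\frac{h_v(x)}{N}\right)^{h_v(x)}.\tag{2}$$

In particular, $R_{1,N}=1$.

In the Naive Bayes class $\mathcal M_T$, each row consists of a class variable with $K$ values and $m$ attributes with $n_1,\dots,n_m$ values. The attributes are independent given the class. We denote the regret by $R^T_{K,N}$, which for $m=0$ is $R_{K,N}$. Both regrets are $1$ when $N=0$.

**Theorem.** *Let $N\ge1$.*

*(a) For $K\ge2$,*

$$R_{K,N}=\sum_{j=0}^N\binom{j+K-2}{j}\frac{N!}{(N-j)!\,N^j},\tag{3}$$

*and $R_{K,N}$ can be computed in $\mathcal O(N)$ arithmetic operations.*

*(b) For $K\ge1$ and $m\ge0$,*

$$R^T_{K,N}=\sum_{h_1+\dots+h_K=N}\frac{N!}{h_1!\cdots h_K!}\prod_{k=1}^K\left[\left(\frac{h_k}{N}\right)^{h_k}\prod_{i=1}^mR_{n_i,h_k}\right].\tag{4}$$

*Whenever $K=k_1+k_2$ with $k_1,k_2\ge1$,*

$$R^T_{K,N}=\sum_{h_1+h_2=N}\frac{N!}{h_1!\,h_2!}\left(\frac{h_1}{N}\right)^{h_1}\left(\frac{h_2}{N}\right)^{h_2}R^T_{k_1,h_1}R^T_{k_2,h_2}.\tag{5}$$

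*For $m\ge1$, $R^T_{K,N}$ can be computed in $\mathcal O(mN^2)$ arithmetic operations.*

The operation counts do not depend on $K$ or the $n_i$. Part (a) thus contains the $\mathcal O(N^2\log K)$ bound of Kontkanen et al. (2003). Formula (4) is their Equation (9), and (5) is the multi-dimensional recursion they announce. For $m=0$, these two formulas become their Equations (3) and (5).

### 2.2 COUNTING THE REGRET: ONE-DIMENSIONAL CASE

We count the pairs of maps $x:[N]\to[K]$ and $f:[N]\to[N]$ such that

$$x(f(t))=x(t)\quad\text{for all }t\in[N].\tag{6}$$

In words, every row points to a row with the same value.

*Fix $x$.* Each of the $h_v$ rows with value $v$ has $h_v$ rows to point to, so there are $\prod_v h_v^{h_v}$ choices of $f$. By (2), the number of pairs is $N^NR_{K,N}$.

*Fix $f$.* Following the pointers leads from each row into exactly one cycle of $f$. Choosing $x$ is therefore the same as giving each cycle a value. It suffices to record, for each $v<K$, the union $A_v$ of the cycles with value $v$, since the remaining cycles have value $K$. A set is a union of cycles exactly when $f$ permutes it. So a pair (6) amounts to

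- disjoint, possibly empty sets $A_1,\dots,A_{K-1}\subseteq[N]$, each with a permutation, and
- an arbitrary pointer $f(t)\in[N]$ for every row $t$ outside these sets.

A set $\{t_1<\dots<t_r\}$ with a permutation $f$ is the same as a list $f(t_1),\dots,f(t_r)$ of distinct rows. If the sets contain $j$ rows in all, the first item is thus one list of $j$ distinct rows, cut into $K-1$ consecutive, possibly empty pieces. Hence

$$N^NR_{K,N}=\sum_{j=0}^N\ \underbrace{\frac{N!}{(N-j)!}}_{\text{list}}\ \underbrace{\binom{j+K-2}{j}}_{\text{cuts}}\ \underbrace{N^{N-j}}_{\text{other pointers}},$$

which is (3).

Term $0$ of (3) equals $1$, and term $j+1$ is term $j$ multiplied by $\frac{(N-j)(j+K-1)}{N(j+1)}$. The sum therefore takes $\mathcal O(N)$ operations, which proves (a). ∎

### 2.3 COUNTING THE REGRET: MULTI-DIMENSIONAL CASE

This step is known, and we include it to make the proof complete. The factorization is that of Kontkanen et al. (2003). The use of J. C. P. Miller's rule for powers of a series (Knuth, 1997, Section 4.7) follows Mononen and Myllymäki (2007).

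Fix the class column, and let $h_1,\dots,h_K$ be the class sizes. The rest of the data falls into $mK$ blocks, where block $(i,k)$ holds attribute $i$ on the rows of class $k$. Each block has its own parameters. The maximum likelihood is therefore $\prod_k(h_k/N)^{h_k}$ times the product of the maximum likelihoods of the blocks. The blocks can be filled independently, and summing over block $(i,k)$ gives $R_{n_i,h_k}$. Since $N!/(h_1!\cdots h_K!)$ class columns have the given sizes, (4) follows.

Now define a formal power series by

$$B(z)=\sum_{h\ge0}b_hz^h,\qquad b_h=\frac{h^h}{h!}\prod_{i=1}^mR_{n_i,h}.\tag{7}$$

Formula (4) says that the coefficient of $z^n$ in $Q=B^K$ is $q_n=n^nR^T_{K,n}/n!$. Comparing coefficients of $z^N$ in $B^K=B^{k_1}B^{k_2}$ gives (5). Comparing coefficients of $z^{n-1}$ in $BQ'=KB'Q$, with $b_0=q_0=1$, gives

$$q_n=\frac1n\sum_{h=1}^n\bigl((K+1)h-n\bigr)\,b_h\,q_{n-h}\qquad(n\ge1).\tag{8}$$

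For $m\ge1$, part (a) yields $b_1,\dots,b_N$ in $\mathcal O(mN^2)$ operations, and (8) yields $q_N$ in $\mathcal O(N^2)$ more. This proves (b). ∎

## 3 APPROXIMATIONS OF THE STOCHASTIC COMPLEXITY

In this section $K\ge2$, $m\ge1$ and $n_i\ge2$ are fixed, and $N\to\infty$. Logarithms are natural.

### 3.1 SZPANKOWSKI APPROXIMATION: ONE-DIMENSIONAL CASE

Kontkanen et al. (2003) quote an expansion of $\log R_{K,N}$ that Szpankowski (2001) obtained by analytic combinatorics. It also follows from (3) by Laplace's method, much as in the classical treatment of Ramanujan's $Q$-function, which corresponds to $K=2$ (Knuth, 1997, Section 1.2.11.3).

Let $d=K-1$ and $\varepsilon=N^{-1/2}$. Term $j$ of (3) is $\binom Nj N^{-j}\,\Gamma(d+j)/\Gamma(d)$. Euler's integral, the binomial theorem and the substitution $t=u/\varepsilon$ give

$$R_{K,N}=\frac1{\Gamma(d)}\int_0^\infty t^{d-1}e^{-t}\left(1+\frac tN\right)^Ndt=\frac{N^{d/2}}{\Gamma(d)}\int_0^\infty u^{d-1}e^{-g(\varepsilon,u)}\,du,\tag{9}$$

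where $g(\varepsilon,u)=\int_0^u\frac{s}{1+\varepsilon s}\,ds$.

For $0\le\varepsilon\le1$ we have $e^{-g(\varepsilon,u)}\le e^{-g(1,u)}=(1+u)e^{-u}$ and $|\partial_\varepsilon^rg|\le r!\,u^{r+2}$. Each $\varepsilon$-derivative of the last integrand in (9) is thus bounded by a fixed polynomial in $u$ times $e^{-u}$. So the integral is a smooth function of $\varepsilon\in[0,1]$, and its Taylor coefficients at $0$ are found by integrating those of

$$e^{-g}=e^{-u^2/2}\left[1+\varepsilon\frac{u^3}{3}+\varepsilon^2\left(\frac{u^6}{18}-\frac{u^4}{4}\right)+\varepsilon^3\left(\frac{u^9}{162}-\frac{u^7}{12}+\frac{u^5}{5}\right)+\cdots\right].\tag{10}$$

The moments $\mu_s=\int_0^\infty u^{s-1}e^{-u^2/2}du=2^{s/2-1}\Gamma(s/2)$ satisfy $\mu_{s+2}=s\mu_s$. The integral is therefore $\mu_d\,(1+\alpha\varepsilon+\beta\varepsilon^2+\mathcal O(\varepsilon^3))$, where

$$\alpha=\frac{\mu_{d+3}}{3\mu_d}=\frac{\sqrt2\,K\,\Gamma(\frac K2)}{3\,\Gamma(\frac{K-1}2)},\qquad \beta=\frac{d(d+2)(d+4)}{18}-\frac{d(d+2)}4=\frac{3+K(K-2)(2K+1)}{36}.$$

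The duplication formula for $\Gamma$ gives $\mu_d/\Gamma(d)=2^{-d/2}\sqrt\pi/\Gamma(K/2)$. Taking logarithms, we obtain

$$\log R_{K,N}=\frac{K-1}2\log\frac N2+\log\frac{\sqrt\pi}{\Gamma(K/2)}+\frac{\alpha}{\sqrt N}+\frac{\beta-\alpha^2/2}{N}+\mathcal O(N^{-3/2}).\tag{11}$$

This is Equation (17) of Kontkanen et al. (2003), except that the factor $K$ in the $N^{-1/2}$ term is missing there.

### 3.2 SZPANKOWSKI APPROXIMATION: MULTI-DIMENSIONAL CASE

Let $\hat R_{K,N}$ be the approximation obtained by dropping the error term in (11), and put $\hat R_{K,0}=1$. Let $\hat R^T_{K,N}$ be (4) with $\hat R_{n_i,h_k}$ in place of $R_{n_i,h_k}$. With $D=\sum_i(n_i-1)$, we show that

$$\log\hat R^T_{K,N}-\log R^T_{K,N}=\begin{cases}\mathcal O(N^{-3/2}),&D\ge3,\\ \mathcal O(N^{-3/2}\log N),&D=2,\\ \mathcal O(N^{-1}),&D=1.\end{cases}\tag{12}$$

Give each composition $(h_1,\dots,h_K)$ of $N$ a probability proportional to the weight $\prod_kb_{h_k}$. By (11), the ratio $\rho_h=\prod_i\hat R_{n_i,h}/R_{n_i,h}$ is $1+\mathcal O((h+1)^{-3/2})$. By symmetry,

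$$\hat R^T_{K,N}/R^T_{K,N}=\mathbf E\prod_k\rho_{h_k}=1+\mathcal O\bigl(\mathbf E\,(h_1+1)^{-3/2}\bigr).$$

Stirling's formula and (11) show that $b_h$ is within constant factors of $e^h(h+1)^\gamma$, where $\gamma=(D-1)/2\ge0$. The compositions with all parts at least $N/(2K)$ have total weight of order $e^NN^{K-1+K\gamma}$. Those with $h_1=h$ have total weight $\mathcal O(e^N(h+1)^\gamma N^{K-2+(K-1)\gamma})$. Hence

$$\mathbf E\,(h_1+1)^{-3/2}=\mathcal O\Bigl(N^{-\gamma-1}\sum_{h=0}^N(h+1)^{\gamma-3/2}\Bigr),$$

which gives (12).

Equation (18) of Kontkanen et al. (2003) states the rate $\mathcal O(N^{-3/2})$ with no condition on $D$, but some condition is needed. Take $K=m=n_1=n_2=2$. The cubic term of (10) gives $\log(R_{2,h}/\hat R_{2,h})=\kappa h^{-3/2}+\mathcal O(h^{-2})$, where

$$\kappa=\sqrt{\frac2\pi}\left(-\frac4{135}-\frac1{18}+\frac{16}{81\pi}\right)\ne0.$$

Thus $\hat R^T_{2,N}/R^T_{2,N}=1-4\kappa\,\mathbf E(h_1+1)^{-3/2}+\mathcal O(\mathbf E(h_1+1)^{-2})$. The probability that $h_1=h$ is within constant factors of $\sqrt{(h+1)(N-h+1)}/N^2$. The first expectation therefore has order $N^{-3/2}\log N$, while the second is $\mathcal O(N^{-3/2})$. In this case the logarithm in (12) cannot be removed.

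## 4 NUMERICAL CHECKS

The following cases can be verified by hand.

For $K=N=3$, definition (2) gives $3+18\cdot\frac4{27}+6\cdot\frac1{27}=\frac{53}9$. Formula (3) gives $1+2+2+\frac89=\frac{53}9$.

For $K=N=2$ and one binary attribute, we have $b_1=2$ and $b_2=5$. Then (8) gives $q_1=4$ and $q_2=14$, so $R^T_{2,2}=7$. This model class contains all distributions on four values, and indeed $R_{4,2}=1+3+3=7$.

For $K=2$ and $N=4$, the exact log-regret is $\log\frac{103}{32}\approx1.169$. Expansion (11) gives $1.170$. Without the factor $K$ in the $N^{-1/2}$ term, it would give $1.037$.

## 5 CONCLUSION AND FUTURE WORK

Up to the factor $N^N$, the multinomial regret counts the ways to give each row a value and a pointer to a row with the same value. Choosing the values first gives the exponential sum in the definition, and choosing the cycles first gives a sum of $N+1$ terms. For one variable, this replaces both the recursion and doubling tables of the original proof and the tree function or inductions behind the later linear-time results.

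For Naive Bayes we have simplified only the one-variable input, and the remaining step is the known one. It would be interesting to find a direct count for this class too, or for more general graphical models.
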